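# Deep Advantage Updating with Lookup Tables Is Not Robust to Time Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep Advantage Updating* (DAU; Tallec et al., 2019) was designed to remain viable as the timestep $\delta$ of a control problem tends to $0$, and it has a continuous-time limit for each fixed smooth approximator. We show that this guarantee cannot be extended to lookup tables. We study exact expected updates with finitely many actions, a fixed exploration policy and constant step sizes at most $1$. The environment is any smooth deterministic system whose drifts satisfy a non-collinearity condition at one state.

With the prescribed learning rates of order $\delta$, generic smooth initializations in an explicit open set have no continuous limit. If the state also has an action gap, errors as small as any given power of $\delta$ can reach order $1$ in physical time $O(\delta^{1/3}\log(1/\delta))$. Instability persists whenever both learning rates are at least $\delta^{3/2-\varepsilon}$. As a result, correcting small errors without first amplifying them takes physical time at least $\delta^{-1/2+o(1)}$, whatever the rates. The exponents $1/3$, $3/2$ and $1/2$ are optimal.

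## 1 Introduction

Many reinforcement learning environments come from sampling a physical system every $\delta$ seconds. When $\delta$ is small, a single action barely affects the return, and an approximate $Q$-function no longer ranks actions reliably. Following Baird (1994), Tallec et al. (2019) address this by writing $Q=V+\delta A$ and training $V$ and $A$ on a common Bellman residual. Their Theorem 5 shows that learning rates of order $\delta$ make the parameters converge to the solution of a differential equation. This is the basis for regarding DAU as invariant to the timestep.

That theorem fixes a smooth finite-dimensional approximator before letting $\delta\to0$. It leaves open whether the invariance comes from the update rule or from the limited resolution of the approximator. The natural test is a lookup table, for which there is no approximation error and $Q$-learning is a contraction at every timestep.

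DAU fails this test. The advantage learns a derivative of the value, and its errors are fed back into the value. When different actions move the state in different directions, this loop amplifies short waves.

There are three contributions, all for the expected tabular update of Section 3.1 under a non-collinearity condition at one state.

- With learning rates of order $\delta$, DAU generically has no continuous-time limit (Theorem 1).
- At a state with an action gap, the exact solution is unstable for every admissible pair of learning rates above $\delta^{3/2-\varepsilon}$. Upper bounds show that the growth rate and the exponent $3/2$ cannot be improved (Theorems 2 and 3).
- Under the same assumptions, stable learning takes physical time at least $\delta^{-1/2+o(1)}$. This exponent is attained in an example where $Q$-learning takes time $O(1)$ (Theorem 4).

## 2 Related Work

The closest work is Tallec et al. (2019), whose update and normalization we analyze. Their theorem is compatible with ours: we show that it cannot be made independent of the approximator. Baird's original algorithm normalizes the advantage differently and is not covered here. Rescaled advantages have since been developed for diffusions (Jia and Zhou, 2023) and for return distributions (Wiltzer et al., 2024). Zhu (2026) and Yao et al. (2026) obtain guarantees for other off-policy algorithms, which use a single critic.

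The tabular theory of value–advantage methods concerns relatives of the dueling architecture (Wang et al., 2016). Tang et al. (2023) prove convergence of VA-learning. Daley et al. (2025) formulate tabular dueling $Q$-learning, and Lee (2026) proves convergence of its mean-centered form under a joint spectral radius condition. Saha et al. (2026) prove convergence of an importance-weighted variant when the advantage is learned much faster than the value. These works give sufficient conditions for other updates. We know of no earlier instability theorem, or lower bound in terms of the timestep, for tabular DAU.

Off-policy divergence is classical with function approximation (Baird, 1995), and it also occurs for differential TD learning (Antrobius and Zhang, 2026). Those results exhibit particular MDPs. Ours hold in every environment satisfying local conditions.

The methods come from the theory of hyperbolic equations. Oscillatory approximate solutions are due to Lax (1957), and the passage from instability to non-convergence follows Lax and Richtmyer (1956). Related instabilities are familiar for relaxation systems (Whitham, 1974) and for weakly hyperbolic systems (Kreiss and Lorenz, 1989). Our upper bound is a Gershgorin-type argument.

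## 3 Advantage Updating in Near Continuous Time

### 3.1 Framework

**Environment.** States lie in $\mathbb R^d$ or a flat torus, and the actions are $0,\dots,m$ with $m\ge1$. Action $a$ follows the flow of a vector field $F_a$ for time $\delta$, taking $s$ to $T_as$. Each $F_a$ is smooth and bounded, with bounded derivatives. The reward is $\delta\,r(s,a)$ with $r$ bounded and continuous. The discount is $\gamma^\delta=e^{-\rho\delta}$ with $\rho>0$. We write $V^*$ and $A^*=(Q^*-V^*)/\delta$ for the optimal value and rescaled advantage at timestep $\delta$.

Exploration selects $a$ with a fixed smooth probability $\mu_a(s)\ge\mu_{\min}>0$.

**The algorithm.** DAU stores $V$ and $\bar A$. Let $\pi(s)$ be the first action maximizing $\bar A(s,\cdot)$, and let $A(s,a)=\bar A(s,a)-\bar A(s,\pi(s))$. The Bellman residual is
$$e(s,a)=r(s,a)+\frac{\gamma^\delta V(T_as)-V(s)}{\delta}-A(s,a).$$
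We take the descent step of Algorithm 1 of Tallec et al. with tables as parameters, average it over actions, and apply it at every state:
$$\begin{aligned}
V^+(s)&=V(s)+\eta^V\sum_a\mu_a(s)\,e(s,a),\\
\bar A^+(s,a')&=\bar A(s,a')+\eta^A\sum_a\mu_a(s)\,e(s,a)\big(1_{a'=a}-1_{a'=\pi(s)}\big).
\end{aligned}\tag{1}$$
Update $n$ takes place at *physical time* $n\delta$. The usual tabular step sizes are
$$p=\eta^V/\delta,\qquad q=\eta^A.$$
Learning rates are *admissible* if they are constant during training and $p,q\in(0,1]$. They may depend arbitrarily on $\delta$. The *prescribed scaling* is $\eta^V=\alpha^V\delta$, $\eta^A=\alpha^A\delta$, with fixed $\alpha^V\in(0,1]$ and $\alpha^A>0$.

**Baseline.** The corresponding form of $Q$-learning is
$$Q^+(s,a)=Q(s,a)+\mu_a(s)\Big(\delta r(s,a)+\gamma^\delta\max_{a'}Q(T_as,a')-Q(s,a)\Big).$$
It contracts the supremum norm by the factor $1-\mu_{\min}(1-\gamma^\delta)$. An error of size $\delta^N$ in $Q$ therefore never causes an error above $2\delta^{N-1}$ in the rescaled advantage.

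**Non-collinear drifts.** Put
$$F_\mu=\sum_{a\ge0}\mu_aF_a,\qquad F_c=\sum_{a\ge1}\mu_a(1-\mu_0+\mu_a)F_a.$$
Our assumption concerns a single state $s_0$.

> **(H1)** At $s_0$, each of the pairs $\big(F_0,\sum_{a\ge1}F_a\big)$ and $(F_\mu,F_c)$ is linearly independent.

If $\mu_1=\dots=\mu_m$, as for uniform exploration or $\varepsilon$-greedy exploration around action $0$, the two conditions are equivalent. With two actions they say that $F_0(s_0)$ and $F_1(s_0)$ are not collinear. This holds at every state with nonzero velocity in a mechanical system, such as Cartpole, whose two actions produce different accelerations.

### 3.2 Tables Have No Continuous-Time Limit

Equip the space of smooth bounded tables with bounded derivatives with all the $C^k$ norms. Let $\mathcal O$ be the open set of initial tables for which $0$ is the only greedy action at $s_0$.

**Theorem 1.** *Assume (H1) and use the prescribed scaling. For every initialization outside a meagre subset of $\mathcal O$, there is no $T>0$ and no neighborhood $U$ of $s_0$ such that the functions $(t,s)\mapsto(V,A)_{\lfloor t/\delta\rfloor}(s)$ converge uniformly on $[0,T]\times U$ to a continuous limit as $\delta\to0$.*

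A formal calculation explains the mechanism. With two actions, and while $0$ is greedy, the errors $v$ in $V$ and $g$ in $A(\cdot,1)$ should satisfy
$$\partial_tv=\alpha^V(F_\mu\cdot\nabla v-\rho v-\mu_1g),\qquad
\partial_tg=2\mu_1\alpha^A(F_1\cdot\nabla v-\rho v-g).\tag{2}$$
Take a wave whose frequency $k$ is large and orthogonal to $F_\mu$. To leading order, $\partial_t^2v$ is a multiple of $i(k\cdot F_1)v$, so the wave grows at rate $|k|^{1/2}$. Averaging over actions damps it at rate $\delta|k|^2$. The two effects balance at $|k|\approx\delta^{-2/3}$, where the growth rate is $\delta^{-1/3}$.

The proofs, in Appendix A, work directly with the discrete algorithm.

## 4 Changing the Learning Rates

One might hope to remove the instability by rescaling the learning rates. We now show how small they must be, and what this costs.

### 4.1 Instability of the Exact Solution

We assume an action gap near $s_0$, so the instability is not caused by ties.

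> **(H2)** There are $\Delta>0$ and a ball $U$ centered at $s_0$ such that $A^*(s,a)\le-\Delta$ for all $s\in U$, all $a\ge1$ and all small $\delta$.

Let $U'$ be the concentric ball of half the radius. A *perturbation* is a tuple of smooth functions $(v,g_1,\dots,g_m)$. The associated run starts from $V=V^*+v$ and $\bar A(\cdot,a)=A^*(\cdot,a)+g_a$, with $g_0=0$. Its error is
$$\mathrm{Err}_n=\sup_{s\in U}\max_a\max\big(|V_n(s)-V^*(s)|,\ |A_n(s,a)-A^*(s,a)|\big).$$
The growth rate per update will be
$$\Gamma=\min\big((pq^2)^{1/3},\ p^3/q^2\big).$$

**Theorem 2.** *Assume (H1) and (H2), and fix $\varepsilon>0$ and an integer $N\ge1$. There is a constant $K$ such that the following holds for all small $\delta$ and all admissible rates with*
$$\min(\eta^V,\eta^A)\ge\delta^{3/2-\varepsilon}.\tag{3}$$
*Some perturbation supported in $U'$, of $C^N$ norm at most $\delta^N$, leads to $\mathrm{Err}_n\ge\Delta$ at a step $n\le K\Gamma^{-1}\log(1/\delta)$.*

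Under the prescribed scaling, $\Gamma$ has order $\delta^{2/3}$. The error thus reaches the action gap in physical time $O(\delta^{1/3}\log(1/\delta))$.

### 4.2 A Matching Upper Bound

**Theorem 3.** *Run (1) with a fixed policy $\pi$ in place of the greedy one. Transitions may be arbitrary and random, with $V(T_as)$ replaced by its expectation. Let $E_n$ be the error relative to $(V^\pi,A^\pi)$, in supremum norm over all states and actions. There are $c,C>0$, depending only on $\gamma$ and $\mu_{\min}$, such that for small $\delta$ and admissible rates $\eta^V,\eta^A\ge\delta^2$,*
$$E_n\le C\delta^{-5}e^{C\Gamma n}E_0.$$
*If moreover $\eta^V\le c\,\delta^{3/2}\eta^A$, then*
$$E_n\le C\delta^{-5}e^{-c\eta^Vn}E_0.$$

Suppose the gap $\Delta$ holds on the whole state space, as in Section 5. The greedy run then agrees with the fixed-policy run while the error is below $\Delta$. For $N>5$, the number of steps in Theorem 2 is therefore optimal up to the constant. Its conclusion also fails for $\eta^A=1$ and $\eta^V=c\delta^{3/2}$, so the exponent in (3) is optimal.

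Under the prescribed scaling, (H2) is enough for the first of these conclusions. In the time considered, a perturbation supported in $U'$ spreads by $O(n\delta)=o(1)$ and stays inside $U$. Hence, for $N>5$, the time $\delta^{1/3}\log(1/\delta)$ has the right order in every environment covered by Theorem 2.

### 4.3 The Cost of Stability

Fix an integer $N\ge4$ and $\beta\in(0,\Delta)$, both independent of $\delta$. An algorithm *corrects errors in $n$ steps* if every perturbation of $C^N$ norm at most $\beta$ satisfies
$$\mathrm{Err}_k<\Delta\ \text{ for all }k\le n,\qquad \mathrm{Err}_n\le\beta/2.$$

**Theorem 4.** *Assume (H1) and (H2), and fix $\varepsilon>0$. For all small $\delta$, if (1) with any admissible rates corrects errors in $n$ steps, then*
$$n\delta\ge\delta^{-1/2+\varepsilon}.$$
*In the environment of Section 5, for small enough $\beta$, suitable rates achieve $n\delta=O(\delta^{-1/2})$, while $Q$-learning achieves $n\delta=O(1)$.*

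## 5 An Explicit Example

On the torus $(\mathbb R/2\pi\mathbb Z)^2$, take
$$F_0=(1,0),\qquad F_1=(0,1),\qquad r(s,a)=-a,\qquad \mu_0=\mu_1=\tfrac12.$$
Then $V^*=0$ and $A^*(s,a)=-a$. Both assumptions hold everywhere, with $\Delta=1$.

**Six parameters.** Here instability also occurs without tables. Represent each of $V$, $\bar A(\cdot,0)$ and $\bar A(\cdot,1)+1$ with the orthonormal features $\sqrt2\cos j(s_1-s_2)$ and $\sqrt2\sin j(s_1-s_2)$, for an integer $j\ge1$. Draw states uniformly. While $0$ is greedy, (1) preserves the span of these features, so it equals the expected parameter update.

The continuous-time limit is (2) restricted to this span. Its characteristic equation is
$$\lambda^2+(\alpha^V\rho+\alpha^A)\lambda+\tfrac12\alpha^V\alpha^A(\rho-ij)=0.$$
For $b,c_1>0$ and real $c_2$, the quadratic formula shows that $\lambda^2+b\lambda+c_1+ic_2$ has a root with positive real part exactly when $c_2^2>b^2c_1$. The solution is therefore exponentially unstable exactly when
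$$j^2>\frac{2\rho(\alpha^V\rho+\alpha^A)^2}{\alpha^V\alpha^A}.$$
For the default choices $\gamma=0.8$ and $\alpha^V=\alpha^A$ of Tallec et al., the right side is about $0.67$, so even $j=1$ is unstable. As $j\to\infty$, the growth rate is asymptotic to $\frac12\sqrt{\alpha^V\alpha^Aj}$.

## 6 Discussion

**Function approximation.** In the example, smoothing both updates with the same translation-invariant kernel multiplies $\alpha^V$ and $\alpha^A$ by one Fourier coefficient. If that coefficient is positive, the instability criterion is unchanged, although growth may become very slow. Limited resolution may thus help explain the robustness observed by Tallec et al. We prove nothing about their networks or about RMSProp.

**Other updates.** The lower bounds concern (1), not all advantage methods. For a fixed policy, dropping the residuals of actions other than $\pi(s)$ from the value update makes that update a contraction, even under the prescribed scaling.

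**Scope.** The lower bounds do not cover continuous actions, diffusions, learning rate schedules or step sizes above $1$. We also do not describe the run after its error has reached $\Delta$.

## 7 Conclusion

Rescaling the advantage gives DAU a meaningful target in continuous time, but it does not make the learning dynamics stable. At a state with non-collinear drifts and an action gap, the expected tabular update with admissible rates either amplifies tiny errors or learns polynomially slowly as the timestep shrinks.

## A Proofs

We first eliminate the advantage, which leaves a scalar Bellman equation with complex weights. This equation gives an upper bound on growth and a family of growing approximate solutions. The upper bound then shows that true runs follow these approximate solutions.

Throughout, set
$$\tau=q/p,\qquad h=\min(\tau^{1/3},\tau^{-1})\le1,\qquad \kappa=\delta/h^2,$$
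so that $\Gamma=ph^2=\eta^V/\kappa$.

### A.1 The error recursion

Consider two runs of (1) with the fixed policy $\pi\equiv0$. Let $v$ be the difference of their values, and let $y=(y_1,\dots,y_m)^\top$ be $\delta$ times the difference of their advantages. Write
$$D_av=\gamma^\delta v\circ T_a-v,\qquad D'v=(D_av)_{a\ge1},$$
$$\mu'=(\mu_1,\dots,\mu_m),\qquad G=(I+\mathbf 1\mathbf 1^\top)\operatorname{diag}(\mu').$$
By (1), the increment of $A(s,a)$ for $a\ge1$ is $\eta^A\big(\mu_ae(s,a)+\sum_{a'\ge1}\mu_{a'}e(s,a')\big)$. Hence $(v,y)^+=M(v,y)$, where $M$ is given by
$$v^+=v+p\mu_0D_0v+p\mu'(D'v-y),\qquad y^+=y+qG(D'v-y).\tag{4}$$
Under (H2), an error below $\Delta$ at $s\in U$ forces the greedy action there to be $0$. The error of the greedy algorithm then obeys (4) at $s$.

Direct calculation gives
$$(\mu'G)_a=\mu_a(1-\mu_0+\mu_a),\qquad \mu'G^{-1}=\mathbf 1^\top/(m+1).\tag{5}$$
Conjugating $G$ by $\operatorname{diag}(\mu')^{1/2}$ gives a symmetric matrix with eigenvalues in $[\mu_{\min},2-2\mu_{\min}]$. The eigenvalues of $I-qG$ thus have modulus at most $1-q\mu_{\min}$. Writing $z=1+p\zeta$, we obtain
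$$\|(\zeta+\tau G)^{-1}\|\le C/\tau\qquad\text{if }|z|\ge1-q\mu_{\min}/2.\tag{6}$$

Define weights, depending on $\zeta$ and $s$, by
$$w_0=\mu_0,\qquad (w_1,\dots,w_m)=\zeta\mu'(\zeta+\tau G)^{-1}.$$
For $z$ as in (6), the equation $(z-M)(v,y)=(f,f')$ is equivalent to
$$y=(\zeta+\tau G)^{-1}\big(\tau GD'v+f'/p\big),\qquad
\zeta v-\sum_aw_aD_av=\frac{f-\mu'(\zeta+\tau G)^{-1}f'}{p}.\tag{7}$$

### A.2 Upper bounds

Put $W=\sum_aw_a$ and $S=\sum_a|w_a|$.

**Lemma 1.** *The inequality $|\zeta+W|\ge BS$ holds at every state in each of the following cases.*

*(a) $B=1+Lh^2$ for a given $L\ge1$, and $|z|\ge1+C\Gamma$ with $C=C(L,\mu_{\min})$ large enough.*

*(b) $B=1-\rho\delta/2$, $\delta$ is small, $p/q\le c\sqrt\delta$, and $|z|\ge1-cp\delta$, with $c=c(\rho,\mu_{\min})$ small enough.*

*Proof.* In both cases (6) applies, and $|z|\ge1+pt$ with $t=Ch^2$ or $t=-c\delta$ respectively. Since $z=(1-p)+p(1+\zeta)$, we have $|1+\zeta|\ge1+t$. In particular, $|1+\zeta|^2-1\ge2t$.

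*Large $\tau$.* For $\tau\ge1$, (6) gives $\sum_{a\ge1}|w_a|\le C_1h|\zeta|$. Choose $\tau_1\ge1$ such that $\tau\ge\tau_1$ implies $B\le2$ and $9C_1^2h^2\le\mu_{\min}/2$. For such $\tau$ it suffices to prove
$$|\zeta+\mu_0|\ge B\mu_0+3C_1h|\zeta|.$$
The square of the right side is at most $B^2\mu_0^2+C_2h^2+\mu_{\min}|\zeta|^2$, where $C_2=72C_1^2/\mu_{\min}$. The square of the left side is
$$\mu_0^2+\mu_0\big(|1+\zeta|^2-1\big)+(1-\mu_0)|\zeta|^2\ \ge\ \mu_0^2+2\mu_0t+\mu_{\min}|\zeta|^2.$$
It remains to check that $2\mu_0t\ge(B^2-1)\mu_0^2+C_2h^2$. In case (a) this holds for large $C$, since $B^2-1\le3Lh^2$. In case (b) it holds for small $c$, since $B^2-1\le-\rho\delta/2$ and $h^2\le c^2\delta$.

*Bounded $\tau$.* Let $\tau\le\tau_1$, which for small $\delta$ occurs only in case (a). Then $\tau\le\tau_1^4h^3$ and $|\zeta|\ge Ch^2$, so $\tau/|\zeta|\le\tau_1^4h/C$. For large $C$ we get $w_a=\mu_a(1+O(\tau/|\zeta|))$, with implied constants independent of $C$. Consequently $S\le2$, $\zeta(\overline W-1)=O(\tau)$, and
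$$S^2-|W|^2=\sum_{a,a'}|w_a||w_{a'}|\big(1-\cos(\arg w_a-\arg w_{a'})\big)=O(h^2).$$
Also,
$$|\zeta+W|^2-|W|^2=|1+\zeta|^2-1+2\operatorname{Re}\big(\zeta(\overline W-1)\big)\ge2Ch^2-O(h^3).$$
For large $C$ these estimates give $|\zeta+W|^2-S^2\ge Ch^2\ge(B^2-1)S^2$. ∎

We use norms $\|f\|_\omega=\sup_s\omega(s)|f(s)|$, where either $\omega\equiv1$ or $\omega(s)=e^{-|s-s_0|/\kappa}$.

**Lemma 2.** *For small $\delta$ and admissible rates at least $\delta^2$, both norms satisfy*
$$\|M^n\|_\omega\le C\delta^{-4}e^{C\Gamma n}.$$
*If $\omega\equiv1$ and $p/q\le c\sqrt\delta$, then $\|M^n\|_\omega\le C\delta^{-4}e^{-c\eta^Vn}$.*

*Proof.* The assumptions give $p,q\ge\delta^2$ and $h\ge\delta$. For $\omega\equiv1$, the operator $P_a=D_a+I$ has norm at most $\gamma^\delta$, and we take $L=1$. For the other weight its norm is at most $L^{h^2}\le1+(L-1)h^2$, where $L=\exp(\max_a\sup|F_a|)$.

Let $z$ be as in Lemma 1. Divide the second equation of (7) by $\zeta+W$, whose modulus is at least $\mu_{\min}/2$. The left side becomes
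$$v-\sum_a\frac{w_a}{\zeta+W}P_av.$$
The operator being subtracted has norm at most $\max_a\|P_a\|_\omega/B\le1-c'\delta^2$. By (6), the right side has norm at most $C\delta^{-2}\|(f,f')\|_\omega$.

A Neumann series and the first equation of (7) show that $z-M$ is invertible, with inverse of norm at most $C\delta^{-4}$. This holds on and outside the circle $|z|=1+C\Gamma$, or $|z|=1-c\eta^V$ in case (b). Cauchy's formula $M^n=\frac1{2\pi i}\oint z^n(z-M)^{-1}dz$ on that circle gives the result. ∎

**Proof of Theorem 3.** Relabel the actions at each state so that $\pi(s)=0$. For $\omega\equiv1$, Lemmas 1 and 2 use only $\mu_a\ge\mu_{\min}$ and $\|P_a\|\le\gamma^\delta$. They therefore apply after relabeling, and to random transitions. The pair $(V^\pi,A^\pi)$ has zero residual, so the error obeys (4). Passing from $y$ to the advantage error $y/\delta$ costs one more factor $\delta^{-1}$. ∎

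### A.3 Growing waves

In this subsection we assume (H1). We consider a sequence $\delta\to0$ with admissible rates satisfying (3), along which $\tau\to\tau_\infty\in[0,\infty]$. Constants may depend on the sequence, and statements hold for its sufficiently late terms.

Since $\tau\ge q\ge\delta^{3/2-\varepsilon}$ and $1/\tau\ge p\ge\delta^{1/2-\varepsilon}$, we have
$$\delta\le\kappa\le\delta^{2\varepsilon/3}.\tag{8}$$
In particular, $\delta=o(h^2)$.

For a real function $\Phi$ and a number $\zeta$ with positive real part, define
$$\Theta_a=\Phi\circ T_a-\Phi,\qquad b_a=\gamma^\delta w_ae^{i\Theta_a},\qquad H=\sum_a(b_a-w_a)-\zeta.$$

**Lemma 3.** *One can choose $\zeta$, and $\Phi$ on a fixed neighborhood of $s_0$, such that:*

1. *$\operatorname{Re}\zeta\ge ch^2$ and $H(s_0)=0$.*
2. *The functions $\delta\Phi$, $b_a$ and $H/h^2$ are bounded in every $C^k$ norm near $s_0$.*
3. *The vector $\sum_ab_a(s_0)F_a(s_0)$ converges to a nonzero $X\in\mathbb C^d$.*

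*Proof.* In each case below we parameterize $\zeta$ by a variable $\Lambda$ in the right half-plane. We show that $H/h^2$ converges in every $C^k$ norm in $s$, locally uniformly in $\Lambda$. At $s_0$, the limit will be a nonzero holomorphic function of $\Lambda$ with a zero in the half-plane. Hurwitz's theorem then provides exact zeros of $H(s_0)$ converging to it, which gives 1 and 2.

*Case $\tau_\infty=0$.* Here $\tau=h^3$. By (H1) and the flow-box theorem, there is a smooth $\varphi$ near $s_0$ with $F_\mu\cdot\nabla\varphi\equiv0$ and $F_c\cdot\nabla\varphi(s_0)=1$. Set
$$\Phi=h\varphi/\delta,\qquad \zeta=h^2\Lambda,\qquad \theta_a=F_a\cdot\nabla\varphi.$$
Then $\Theta_a=h\theta_a+O(h\delta)$, and
$$\gamma^\delta e^{i\Theta_a}-1=ih\theta_a-\tfrac12h^2\theta_a^2+o(h^2),\qquad
w_a=\mu_a-\frac h\Lambda(\mu'G)_a+O(h^2)\quad(a\ge1).$$
The term of order $h$ in $H$ vanishes identically, because $\sum_a\mu_a\theta_a\equiv0$. With $\sigma=\frac12\sum_a\mu_a\theta_a^2$, (5) gives
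$$H/h^2\to-\sigma-\frac{i\,F_c\cdot\nabla\varphi}{\Lambda}-\Lambda.$$
At $s_0$ this vanishes for $\Lambda=\frac12\big(-\sigma+\sqrt{\sigma^2-4i}\big)$, which has positive real part. Finally, $X=F_\mu(s_0)\ne0$.

*Case $0<\tau_\infty<\infty$.* Here $h$ has a positive limit. Set $\Phi=\xi\cdot(s-s_0)/\delta$, $\zeta=\Lambda$ and $\theta_a=\xi\cdot F_a$. Then
$$H\to\sum_aw_a(e^{i\theta_a}-1)-\zeta,$$
with the weights evaluated at $\tau_\infty$. At $s_0$, this limit extends analytically near $(\zeta,\xi)=(0,0)$. By (5), $w_a=\zeta/((m+1)\tau_\infty)+O(\zeta^2)$ for $a\ge1$. The implicit function theorem gives a zero
$$\zeta=i\mu_0\theta_0-\tfrac12\mu_0\theta_0^2-\frac{\mu_0\theta_0\sum_{a\ge1}\theta_a}{(m+1)\tau_\infty}+O(|\xi|^3).$$
By (H1), we can choose $\xi$ proportional to a small number $t>0$, with $\theta_0=t$ and $\sum_{a\ge1}\theta_a=-(m+1)\tau_\infty t$ at $s_0$. Then $\operatorname{Re}\zeta=\mu_0t^2/2+O(t^3)$ and $X=\mu_0F_0(s_0)+O(t)$. Fix $t$ small enough that $\operatorname{Re}\zeta>0$ and $X\ne0$.

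*Case $\tau_\infty=\infty$.* Here $h=1/\tau$. By (H1), choose $\varphi$ with $F_0\cdot\nabla\varphi\equiv0$ and $\sum_{a\ge1}\theta_a(s_0)<0$, where $\theta_a=F_a\cdot\nabla\varphi$. After multiplying $\varphi$ by a small positive constant, $\sum_{a\ge1}\sin\theta_a(s_0)<0$. For a constant $\nu>0$, the flow-box theorem also gives $\psi$ with $\mu_0F_0\cdot\nabla\psi\equiv\nu$. Set
$$\Phi=(\varphi+h\psi)/\delta,\qquad \zeta=ih\nu+h^2\Lambda.$$
Since $\varphi\circ T_0=\varphi$, we have $\Theta_0=h\nu/\mu_0+O(h\delta)$. For $a\ge1$ we have $\Theta_a=\theta_a+o(1)$ and, by (5), $w_a=ih^2\nu/(m+1)+O(h^3)$. The terms of order $h$ cancel again, and
$$H/h^2\to-\frac{\nu^2}{2\mu_0}+\frac{i\nu}{m+1}\sum_{a\ge1}(e^{i\theta_a}-1)-\Lambda.$$
At $s_0$ the zero has real part
$$-\frac{\nu^2}{2\mu_0}-\frac{\nu}{m+1}\sum_{a\ge1}\sin\theta_a,$$
which is positive for small $\nu$. Finally, $X=\mu_0F_0(s_0)\ne0$. ∎

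The next lemma localizes this wave and shows that bounded disturbances outside $U'$ cannot stop its growth.

**Lemma 4.** *Fix $N\ge1$, $\Delta>0$ and a ball $U'$ centered at $s_0$. There are a constant $K$, integers $n\le K\Gamma^{-1}\log(1/\delta)$, and real smooth data $Z_0=(v_0,y_0)$ supported in $U'$, with $\|(v_0,y_0/\delta)\|_{C^N}\le\delta^N$, having the following property. If $Z_k=(v_k,y_k)$ is any sequence whose defects $Z_{k+1}-MZ_k$, for $k<n$, vanish on $U'$ and are bounded by a fixed constant, then $v_n(s_0)\ge\Delta$.*

*Proof.* Take $\zeta$ and $\Phi$ from Lemma 3, so that $|z|\ge1+c\Gamma$. Let $n$ be the least integer with $\delta^{2N+2}|z|^n\ge2\Delta$. Then $n\le K\Gamma^{-1}\log(1/\delta)$ for some $K$, and $n\le\delta^{-2}$ because $\Gamma\ge\eta^V$. Let $J$ be a large integer, to be chosen after $K$.

*Step 1: an approximate eigenfunction.* For an amplitude $u$,
$$e^{-i\Phi}\Big(\sum_aw_aD_a-\zeta\Big)(e^{i\Phi}u)=Ru,\qquad
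Ru:=Hu+\sum_ab_a(u\circ T_a-u).$$
Put $\ell=\kappa^{2/3}$ and use the variable $x=(s-s_0)/\ell$ on $|x|\le1$. In this variable $T_a$ is $x\mapsto x+(\delta/\ell)f_a(x)$. Here $\delta/\ell\le\kappa^{1/3}\to0$, and $f_a\to F_a(s_0)$ in every $C^k$ norm. Since $H(s_0)=0$, Lemma 3 gives
$$(\ell/\delta)H=O(\ell^2h^2/\delta)=O(\kappa^{1/3})$$
in every $C^k$ norm in $x$. Thus $(\ell/\delta)Ru\to X\cdot\nabla_xu$ in these norms, for every polynomial $u$.

On complex polynomials of degree at most $J+1$, consider the linear map sending $u$ to the Taylor polynomial of order $J$ of $(\ell/\delta)Ru$ at $0$. This map converges to $X\cdot\nabla_x$. The limit annihilates constants. It also maps the polynomials vanishing at $0$ onto all polynomials of degree at most $J$, since a complex linear change of variables turns it into $\partial_1$.

Surjectivity, with a bounded right inverse, persists under small perturbations in finite dimension. Hence there is a polynomial $u=1+o(1)$, with $u(0)=1$, such that $Ru$ vanishes at $0$ together with its derivatives up to order $J$.

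Let $\chi(x)$ be a smooth cutoff supported in $|x|\le1/2$ and equal to $1$ near $0$. Then $R(\chi u)$ is supported in $|x|\le1$, is bounded in $C^{J+1}$, and equals $Ru$ near $0$. Taylor's theorem gives $|R(\chi u)|\le C_J|x|^{J+1}$. Define
$$\hat v=e^{i\Phi}\chi u,\qquad \hat y=(\zeta/\tau+G)^{-1}GD'\hat v,\qquad \hat Z=(\hat v,\hat y).$$
Subtracting a constant from $\Phi$, we may assume $\hat v(s_0)=1$. By (7), $(M-z)\hat Z=(pe^{i\Phi}R(\chi u),0)$. With the weight $\omega=e^{-|s-s_0|/\kappa}=e^{-|x|\kappa^{-1/3}}$, it follows that
$$\|(M-z)\hat Z\|_\omega\le C_J\kappa^{(J+1)/3}.\tag{9}$$

*Step 2: the initial data.* Each derivative of $\hat v$ in $s$ costs at most a factor $O(1/\delta)$, because $\delta\Phi$ has bounded derivatives and $\ell\ge\delta$. The matrix $(\zeta/\tau+G)^{-1}$ is bounded with all its derivatives near $s_0$, since $\operatorname{Re}\zeta>0$. Thus $\|(\hat v,\hat y/\delta)\|_{C^N}=O(\delta^{-N-1})$.

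Choose $\lambda\in\mathbb C$ with $|\lambda|=\delta^{2N+2}$ and $\lambda z^n>0$, and set $Z_0=\operatorname{Re}(\lambda\hat Z)$. These data have the required support and size.

*Step 3: comparison.* Let $Y_k=Z_k-\operatorname{Re}(\lambda z^k\hat Z)$, so that $Y_0=0$. For $k<n$ we have $|\lambda z^k|\le2\Delta$, and $\omega\le e^{-c/\kappa}$ outside $U'$. As $M$ has real coefficients, (9) yields
$$\|Y_{k+1}-MY_k\|_\omega\le Ce^{-c/\kappa}+C_J\kappa^{(J+1)/3}.$$
Lemma 2 gives $\|M^k\|_\omega\le C\delta^{-4-CK}$ for $k\le n$. Summing the propagated defects,
$$\|Y_n\|_\omega\le C_J\,\delta^{-6-CK}\big(e^{-c/\kappa}+\kappa^{(J+1)/3}\big).$$
The exponent $6+CK$ does not depend on $J$. By (8), the right side tends to $0$ once $J$ is large enough. Since $\omega(s_0)=1$, we conclude that $v_n(s_0)\ge2\Delta-o(1)\ge\Delta$. ∎

### A.4 Proofs of the lower bounds

**Proof of Theorem 2.** Suppose the theorem fails. Then there are timesteps $\delta_j\to0$ and admissible rates satisfying (3) for which no perturbation of the stated kind reaches error $\Delta$ within $j\,\Gamma^{-1}\log(1/\delta_j)$ steps. Pass to a subsequence on which $\tau$ converges in $[0,\infty]$, and take the perturbation $(v_0,y_0/\delta)$ and the integer $n$ from Lemma 4.

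For large $j$ we have $\mathrm{Err}_k<\Delta$ for all $k\le n$, so action $0$ stays greedy on $U$. Let $Z_k$ be the true error $(v_k,y_k)$ on $U$, extended by zero elsewhere. Since $T_aU'\subset U$ for small $\delta$, (4) shows that $Z_{k+1}=MZ_k$ on $U'$. Elsewhere the defects are bounded by a constant, because $|Z_k|=O(\Delta)$ and $p,q\le1$. Lemma 4 gives $v_n(s_0)\ge\Delta$, a contradiction. ∎

**Proof of Theorem 1.** Let $\mathcal E_j$ be the set of smooth initial tables for which the run with fixed policy $0$ satisfies $|V_n(s_0)|\le j$ whenever $\delta\le1/j$ and $n\delta\le1/j$. Each $V_n(s_0)$ is a continuous affine function of the initial tables, so $\mathcal E_j$ is closed.

Suppose $\mathcal E_j$ has an interior point. By linearity, there are $N\ge1$ and $C$ such that every solution of (4) with smooth compactly supported initial data satisfies
$$|v_n(s_0)|\le C\|(v_0,y_0/\delta)\|_{C^N}$$
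for all these $\delta$ and $n$. The prescribed scaling satisfies (3) with $\varepsilon=1/4$, and $\tau\to0$. Lemma 4, with $\Delta=1$ and zero defects, gives data of norm at most $\delta^N$ with $v_n(s_0)\ge1$ and $n\delta\to0$. This is a contradiction, so $\bigcup_j\mathcal E_j$ is meagre.

Now take an initialization in $\mathcal O$ whose runs converge as in the statement. By continuity of the limit, there are a ball around $s_0$ and an initial time interval on which $V$ is bounded and $0$ is greedy, for all small $\delta$. An update at $s$ only reads the tables within distance $O(\delta)$ of $s$. On a shorter time interval, independent of $\delta$, the value $V_n(s_0)$ therefore equals that of the fixed-policy run. The initialization thus belongs to some $\mathcal E_j$. ∎

**Proof of Theorem 4.** *Lower bound.* Suppose errors are corrected in $n$ steps, and consider the constant perturbation $v=g_1=\dots=g_m=\beta$. Up to step $n$, (4) holds on $U$, with $|v|<\Delta$ and $|y_a|<\delta\Delta$ there. For a fixed smooth $f$ supported in $U'$, a change of variables gives
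$$\int fD_av=\int\Big(\gamma^\delta\,f\circ T_a^{-1}\,|\det\nabla T_a^{-1}|-f\Big)v=O(\delta).$$
Let $\chi$ be a smooth probability density supported in $U'$. By (4), one update changes $\int\chi v$ by $O(\eta^V)$ and changes $\int\chi y_1/\delta$ by $O(\eta^A)$. Both averages must fall from $\beta$ to at most $\beta/2$. Hence
$$n\ge c/\min(\eta^V,\eta^A).\tag{10}$$

Suppose that $\min(\eta^V,\eta^A)\ge\delta^{3/2-\varepsilon/2}$. By Theorem 2 and (8), some perturbation of norm at most $\delta^N\le\beta$ reaches error $\Delta$ within
$$K\kappa\log(1/\delta)/\eta^V=o(1/\eta^V)$$
steps. By (10) this happens before step $n$, a contradiction. Thus $\min(\eta^V,\eta^A)<\delta^{3/2-\varepsilon/2}$, and (10) gives $n\delta\ge\delta^{-1/2+\varepsilon}$ for small $\delta$.

*DAU in the example.* Take $q=1$ and $p=c\sqrt\delta$, with $c$ from Lemma 2. Here $G=1$. On the Fourier mode $k\in\mathbb Z^2$, $M$ acts by the matrix
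$$\begin{pmatrix}1+p(d_0+d_1)/2&-p/2\\ d_1&0\end{pmatrix},\qquad d_a=\gamma^\delta e^{i\delta k\cdot F_a}-1.$$
Its entries are bounded, and its eigenvalues are $1+O(p)$ and $O(p)$, uniformly in $k$. Its spectral projections are therefore uniformly bounded. By Lemma 2, both eigenvalues have modulus at most $e^{-c\eta^V}$.

Since $N\ge4$, the $k$-th Fourier coefficient of $v_n$ has modulus at most $C\beta(1+|k|)^{-4}e^{-c\eta^Vn}$. Moreover, $y_{n+1}=D_1v_n$ and $|d_1|/\delta\le\rho+|k|$. Summing over $k$ bounds the value and advantage errors everywhere by $C\beta e^{-c\eta^Vn}$. If $C\beta<1$, action $0$ remains greedy, so this bound applies to the actual run. Errors are corrected in $O(\delta^{-3/2})$ steps.

*$Q$-learning in the example.* Let $v$ be the error in $Q(\cdot,0)$ and $y$ the error in $Q(\cdot,1)-Q(\cdot,0)$. While $0$ is greedy,
$$v^+=v+\tfrac12D_0v,\qquad y^+=\tfrac12\big(y+D_1v-D_0v\big).$$
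The first map contracts both the supremum norm and the Lipschitz constant by $(1+\gamma^\delta)/2$. Since $|D_1v-D_0v|\le2\delta\operatorname{Lip}(v)$, both $|v_n|$ and $|y_n|/\delta$ are at most $C\beta e^{-c\delta n}$. For small $\beta$, action $0$ remains greedy and errors are corrected in $O(1/\delta)$ steps. ∎
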